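\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Width and Passes Buy Only a Square Root in Asymmetric Tensor PCA}
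\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Lin and Fang solve asymmetric tensor PCA of even order $k$ with about $d^{k-2}$ samples, by one pass of gradient updates on a model made of $d\times d$ blocks. The known memory lower bound leaves room for a model of width $m$, trained for $K$ passes, to divide this number by $mK$. We show that the true gain is $\sqrt{mK}$. For even $k\ge6$ and $mK\le d$, the optimal sample size is $d^{k-2\pm o(1)}/\sqrt{mK}$, even for algorithms that choose their gradient queries adaptively and have unlimited memory and computation. The same law holds for other block sizes. In particular, for every $k\ge4$, one pass of alternating updates on an ordinary CP model with $\Theta(d^2)$ parameters needs $d^{k-3/2\pm o(1)}$ samples, a factor $\sqrt d$ more than the matrix model of the same size. The lower bound holds in a regime where the mutual information between the signal and the gradients is polynomially large. We prove it by approximating the posterior with a volume-preserving flow driven by pure noise.
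\end{abstract}

\section{Introduction}

Asymmetric tensor PCA (ATPCA) asks for unit vectors $v_1^*,\dots,v_k^*\in\R^d$, given $N$ independent noisy copies of $\lambda\,v_1^*\otimes\cdots\otimes v_k^*$. Exhaustive search succeeds once $\lambda^2N\gg d$, while the known polynomial-time methods need $\lambda^2N\gtrsim d^{k/2}$ \cite{MR,ZT}. Limited memory raises the cost further. For $\lambda\asymp1$, Dudeja and Hsu \cite{DH} proved that an algorithm making $K$ passes with $S$ bits of state needs, up to subpolynomial factors,
\begin{equation}\label{eq:DH}
S\cdot K\cdot\lambda^2N\gtrsim d^k .
\end{equation}
Ding, Lin and Fang \cite{DLF} meet this bound at $S\approx d^2$ and $K=1$. They represent each consecutive pair of signal vectors by a free $d\times d$ matrix and update one matrix at a time by stochastic gradient steps. They present the resulting sample size $d^{k-2}$ as a benefit of mild over-parameterization.

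There are two standard ways to try to improve such a method. One is to widen the model to a sum of $m$ components, and the other is to make $K$ passes over the data. Inequality \eqref{eq:DH} permits a gain of $mK$. It also cannot distinguish the matrix model from an ordinary CP model of width $d$, since both have $\Theta(d^2)$ parameters. It therefore leaves open whether the benefit comes from the number of parameters or from their form.

In this paper we determine the gain. Consider a model of width $m$ with at least three blocks, each covering $s$ modes. The CP model has $s=1$, and the model of \cite{DLF} has $s=2$ and $m=1$. For $mK\le d$, the optimal sample size of algorithms that see the data through the gradients of this model is
\[
\lambda^2N=\frac{d^{\,k-s\pm o(1)}}{\sqrt{mK}} .
\]
When $s=1$ and $mK>d^{2/3}$, our lower bound requires each sample to be used for one block only, as it is in \cite{DLF}. Otherwise the queries are unrestricted. Thus parameters spent on larger blocks reduce the sample size in proportion to their number, and parameters spent on width reduce it by the square root.

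Our contributions are the following.
\begin{itemize}
\item \textbf{Lower bound.} Theorem~\ref{thm:lower} exceeds what \eqref{eq:DH} gives for these methods by the factor $\sqrt{mK}$. It allows unlimited memory and exact, arbitrarily ill-conditioned queries. It also covers the whole range of $\lambda$ considered in \cite{DLF}. The closest tight result we know is due to Khoury \cite{Kho} and concerns one symmetric tensor of order three.
\item \textbf{Algorithm.} A power iteration on random slices attains the bound (Theorem~\ref{thm:upper}). Storing $O(d^2)$ numbers, it lowers the sample size of \cite{DLF} to $\widetilde O(d^{k-2}/\sqrt K)$ with $K$ passes, all the way down to $\widetilde O(d^{k/2})$.
\end{itemize}

\paragraph{Notations.}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\mathrm{op}}$ is the operator norm, and $\Pi_{\cU}$ is the orthogonal projection onto $\cU$. Asymptotics are for $d\to\infty$ with $k$ fixed. The letter $C$ denotes constants independent of $d$, and $\widetilde O$ hides powers of $\log d$. Each factor of a tensor product sits in its own block, whatever the order in which the factors are written.

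\section{Problem Setup}

\subsection{Problem Formulation}
The samples are $\bT^{(t)}=\lambda\bigotimes_{i=1}^kv_i^*+\mathbf E^{(t)}$ for $t\in[N]$, where $\lambda$ is known.

\begin{problem}[Signal Recovery]\label{prob}
For every choice of unit vectors $v_i^*$, output unit vectors $\widehat v_i$ such that $\min_i|\ip{\widehat v_i}{v_i^*}|\ge1-o(1)$ with probability at least $2/3$.
\end{problem}

\subsection{Model Assumptions}
\begin{assumption}\label{ass}
We have $1\lesssim\lambda\lesssim d^{k/4}$, and all entries of the $\mathbf E^{(t)}$ are independent $\mathcal N(0,1)$ variables.
\end{assumption}
We make this assumption throughout. The range of $\lambda$ is that of \cite{DLF}. Gaussian noise is a special case of the sub-Gaussian noise allowed there, so our lower bound applies in that setting too.

\subsection{Algorithm Constraints}
Write $k=rs$ and $D=d^s$. Group the modes into $r$ \emph{blocks} of $s$ consecutive modes, so that each sample lies in $(\R^D)^{\otimes r}$. A \emph{product tensor} is a tensor product of vectors in $\R^D$, one for each block involved. The model of block size $s$ and width $m$ is
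\[
\bT(W)=\sum_{j=1}^mW_{j,1}\otimes\cdots\otimes W_{j,r},\qquad W_{j,b}\in\R^D .
\]
The gradient of $\|\bT(W)-\bT^{(t)}\|^2$ in $W_{j,b}$ depends on the sample only through its contraction with $\bigotimes_{c\ne b}W_{j,c}$. We give the algorithm direct access to such contractions.

\begin{definition}[Gradient Algorithm with Budget $M$]
A \emph{query} consists of a sample index $t$, a block $b$, and a product tensor $\ba=\bigotimes_{c\ne b}a_c$. Its answer is the exact vector $\bT^{(t)}(a_1,\dots,a_{b-1},\,\cdot\,,a_{b+1},\dots,a_r)\in\R^D$. An algorithm has \emph{budget} $M$ if it makes at most $M$ queries to each sample. It may be randomized, may choose its queries adaptively and in any order, and has unlimited memory and computation. It is \emph{alternating} if all queries to any one sample have the same block.
\end{definition}

Making $K$ passes at width $m$ takes budget at most $rmK$, even if the parameters are reset arbitrarily between gradient evaluations. The even-order algorithm of \cite{DLF} is alternating, with $s=2$ and $M=1$.

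\section{Algorithm}\label{sec:alg}
Let $r\ge3$ and $1\le M\le D^{r-2}$, and let $x_b^*\in\R^D$ be the tensor product of the signal vectors in block $b$. The following procedure estimates $x_1^*$. It is the unfolding method of \cite{MR,ZT}, applied to at most $M$ random slices of the tensor.

\begin{algo}[Sliced Power Iteration]\label{alg}
Set $N_0=\lceil4D^{r-1}\log^6d/(\lambda^2\sqrt M)\rceil$.
\begin{enumerate}
\item Choose integers $M_3,\dots,M_r\in[D]$ whose product $M'$ lies in $[M/2,M]$. For each block $c\ge3$, split its coordinates into $M_c$ groups of nearly equal size, and draw a uniform unit vector supported on each group. Let $\ba_1,\dots,\ba_{M'}$ be all tensor products of one such vector from each of these blocks. They are orthonormal.
\item Draw a uniform unit vector $x\in\R^D$. Repeat the following $\lceil2\log_2D\rceil$ times. Take two fresh batches of $N_0$ samples, with means $\overline\bT$ and $\overline\bT{}'$, and set
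\[
y_j=\overline\bT(x,\cdot,\ba_j)\quad(j\le M'),\qquad x^+=\sum_{j}\overline\bT{}'(\cdot,y_j,\ba_j),\qquad x\leftarrow x^+/\|x^+\| .
\]
\item Return the top left singular vector of each of the $s$ mode unfoldings of $x$.
\end{enumerate}
\end{algo}

\paragraph{Resource Usage.}
We run the procedure $r$ times on fresh samples, once with each block in the first position. Every sample receives at most $M$ queries, all in one block. The slices are specified by $O(D)$ numbers. One scan of the two batches can compute $m$ of the vectors $y_j$ and add their contributions to $x^+$. Hence, for any $m\le M$, the procedure runs at width $m$, stores $O(mD)$ real numbers, and makes $O(\lceil M/m\rceil\log d)$ passes. When $m=M$, one pass suffices.

\section{Main Results}

\begin{theorem}[Main Theorem]\label{thm:lower}
Fix $r\ge2$, $s\ge1$ and $\delta>0$, and let the $v_i^*$ be independent and uniform on the unit sphere. Consider an algorithm with budget $M$, where
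\begin{equation}\label{eq:main}
\lambda^2N\le d^{\,k-s-\delta}\,\frac{\sqrt{\min\{M,d\}}}{M}.
\end{equation}
Suppose that the algorithm is alternating, or that
\begin{equation}\label{eq:core}
\lambda^2NM^2\le d^{\,k-\delta}.
\end{equation}
Then the law of its queries and answers is within $o(1)$ in total variation of their law on pure noise. Moreover, for every $\epsilon>0$, any unit vectors $\widehat v_i$ that it outputs satisfy $\max_i|\ip{\widehat v_i}{v_i^*}|\le d^{-1/2+\epsilon}$ with probability $1-o(1)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For $r\ge3$ and $1\le M\le D^{r-2}$, Algorithm~\ref{alg} solves Problem~\ref{prob} with probability $1-o(1)$, using $N=\widetilde O\big(d^{k-s}/(\lambda^2\sqrt M)\big)$ samples.
\end{theorem}

For $M\le d$, condition \eqref{eq:main} reads $\lambda^2N\le d^{k-s-\delta}/\sqrt M$. It then implies \eqref{eq:core} whenever $M^{3/2}\le d^s$. The two theorems therefore match.

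\begin{corollary}[Square-Root Law]\label{cor}
Let $r\ge3$. The least $N$ with which Problem~\ref{prob} can be solved with budget $M$ satisfies
\[
\lambda^2N=d^{\,k-s\pm o(1)}/\sqrt M
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $s\ge2$ and $M\le d$, over all algorithms;
\item[(b)] $s=1$ and $M\le d^{2/3}$, over all algorithms;
\item[(c)] $s=1$ and $M\le d$, over alternating algorithms.
\end{itemize}
\end{corollary}

\paragraph{The Matrix Model.}
Take $s=2$ and even $k\ge6$. With $mK\le d$, width and passes improve the worst-case sample size of \cite{DLF} by $\sqrt{mK}$, and no initialization, step-size schedule or post-processing gains a further power of $d$. For example, $d$ passes at width one need $d^{k-5/2\pm o(1)}$ samples at $\lambda\asymp1$, whereas \eqref{eq:DH} allows $d^{k-3}$.

\paragraph{Larger Blocks versus Width.}
Take $s=1$, $k\ge4$ and one alternating pass. At width $d$, the CP model has as many parameters as the matrix model up to a constant, and it needs $\lambda^2N=d^{k-3/2\pm o(1)}$. By \eqref{eq:main}, it cannot reach $\lambda^2N=d^{k-2}$ with width below $d^{3/2-o(1)}$, that is, with fewer than $d^{5/2-o(1)}$ parameters.

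\paragraph{Scope.}
Theorem~\ref{thm:lower} concerns gradient access and generic signals. It does not strengthen \eqref{eq:DH} for algorithms that may compute arbitrary functions of a sample, and it leaves intact the faster rates of \cite{DLF} for aligned signals. For non-alternating algorithms with $s=1$ and $M>d^{2/3}$, it gives only $\lambda^2N\ge d^{k-o(1)}/M^2$, which does not match Theorem~\ref{thm:upper}. Section~\ref{sec:ext} shows that, for detection, the square-root law fails somewhat beyond $M=d$.

\section{Proof Sketch}
Let $M\le d$. Even non-adaptive queries can collect information of order $\lambda^2NMd^{s-k}$ about the signal, and at the threshold this equals $\sqrt M$. An argument showing that the answers are nearly independent of the signal must therefore stop at $\lambda^2N\approx d^{k-s}/M$. We instead construct their joint law.

\paragraph{Step I: Fitting a Signal to Noise.}
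Run the algorithm on pure noise, and draw an independent candidate signal. After each answer, move one vector of the candidate in the direction of that answer, with a weight that depends only on the other blocks. Each move is a shear, so it preserves volume. The joint density of the final candidate and the answers is therefore explicit. We show that it is close to the density of a true signal and its answers.

\paragraph{Step II: Controlling the Weights.}
The weights solve a nonlinear fixed-point equation, and norm estimates on it lose a factor $M$. We also measure the weights by their inner product with the weights of a second candidate driven by the same noise. Projections of two independent isotropic vectors onto an $M$-dimensional space have squared norm about $M$, but inner product only about $\sqrt M$. This saving survives the nonlinearity because the span of $M$ product tensors is supported on at most $M$ dimensions in \emph{every} subset of the blocks.

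\paragraph{Step III: Comparing the Densities.}
The candidate tensor is a martingale. As a result, the large terms in the expected log density ratio cancel. The main term that remains measures how much later moves disturb earlier measurements. It is at most the square of the information divided by $d$.

\appendix

\section{Organization}
Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:ext} treats large budgets. Section~\ref{sec:setup} defines the flow and states three technical lemmas. Sections~\ref{sec:lower} and~\ref{sec:upper} prove Theorems~\ref{thm:lower} and~\ref{thm:upper}. Section~\ref{sec:tech} proves the technical lemmas, using the standard inequalities in Section~\ref{sec:aux}.

\section{Related Work}\label{sec:rel}

\paragraph{Query Lower Bounds.}
Simchowitz, El Alaoui and Recht \cite{SER} bounded the number of matrix--vector products needed to find a spike. We borrow their device of orthogonalizing each query against the earlier ones. Kacham and Woodruff \cite{KW} bounded the number of rounds of general linear measurements for matrix recovery. Khoury \cite{Kho} studied a single symmetric tensor of order three. In our normalization, he showed that $\Theta(d^4/\lambda^4)$ vector contractions are necessary and sufficient when $Cd^{3/2}\le\lambda^2=o(d^2/\log d)$. This is the formula of Corollary~\ref{cor} at $k=3$ and $s=N=1$, with constants in place of $d^{o(1)}$. Biroli, Cammarota and Ricci-Tersenghi \cite{BCR} had predicted that rate for averaged gradients. Khoury's proof bounds how much likelihood a spherical cap can gain. Ours takes a different route, and treats asymmetric signals of every order, larger blocks, and separate queries to many samples.

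\paragraph{Memory and Over-Parameterization.}
The bound \eqref{eq:DH} is proved through communication complexity \cite{DH}. Recent memory lower bounds for other planted problems appear in \cite{GHPS,PGVSV}. Widening a CP model is a common form of over-parameterization for tensors; see Wang et al.\ \cite{WWLMG}. The block model, its gradient oracle and its alternating updates come from \cite{DLF}.

\paragraph{Transport and Pairwise Correlations.}
Representing a posterior by particles that the observations push is the idea of the feedback particle filter \cite{CX,YMM}. Composing shears to obtain an explicit density is the additive coupling of Dinh, Krueger and Bengio \cite{DKB}. Bounding a family of vectors through its pairwise inner products is standard in statistical query lower bounds \cite{FGRVX}.

\section{Extension}\label{sec:ext}
Let $s=1$ and $M\ge d$. Theorem~\ref{thm:lower} says that alternating algorithms need $\lambda^2N\ge d^{k-1/2-o(1)}/M$ to detect the signal. Exhaustive search comes within a factor $M^{1/(2k-2)}d^{o(1)}$ of this bound. It beats the square-root law once $M$ exceeds $d^{1+1/(k-2)}$ by a power of $d$.

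\begin{proposition}
Let $s=1$ and $M=\ell^{k-1}$ with $\ell\in[d]$, and suppose that $\lambda^2N\ge d^{k-1/2}\sqrt\ell\,\log^2d/M$. Then an alternating algorithm with budget $M$ distinguishes a uniformly random signal from pure noise with error $o(1)$.
\end{proposition}

\begin{proof}
Query $\bT^{(t)}(\cdot,e_{j_2},\dots,e_{j_k})$ for all $t$ and all $j_2,\dots,j_k\le\ell$. Let $\mathbf S=N^{-1/2}\sum_t\bT^{(t)}$. Maximize $\|\mathbf S(\cdot,a_2,\dots,a_k)\|^2-d$ over $a_i$ in a $\frac12$-net, of size at most $5^\ell$, of the unit sphere of $\R^\ell$. On pure noise, the $\chi^2$ tail bound and a union bound show that the maximum is $O(\sqrt{d\ell\log d})$ with high probability. With a signal, take the net points nearest to the normalized restrictions of $v_2^*,\dots,v_k^*$ to $\R^\ell$. The squared norm is then a noncentral $\chi_d^2$ variable. Its noncentrality is, in probability, at least of order $\lambda^2N(\ell/d)^{k-1}\ge\sqrt{d\ell}\log^2d$. The threshold $\sqrt{d\ell}\log d$ separates the two cases.
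\end{proof}

\section{Supplementary Setup and Technical Lemmas}\label{sec:setup}
In Sections~\ref{sec:setup}, \ref{sec:lower} and~\ref{sec:tech} we assume the hypotheses of Theorem~\ref{thm:lower}. All estimates are uniform over algorithms, so we fix the algorithm's random seed. By adding zero queries, we assume that it makes exactly $n=NM$ queries. Put
\begin{equation}\label{eq:beta}
\mu=\min\{M,d\},\qquad\sigma=\lambda d^{-k/2},\qquad\beta=\frac{\sigma^2NDM}{\sqrt\mu}.
\end{equation}
Condition \eqref{eq:main} says that $\beta\le d^{-\delta}$. It also gives $\sigma^2n\le1$ and $n\le Cd^k$.

\subsection{Independent Observations}
Let query $q$ be $(t_q,b_q,\ba_q)$. Orthogonalize $\ba_q$ against the earlier $\ba_p$ with the same sample and block, and normalize. Call the result $u_q$, with $u_q=0$ if nothing remains. The nonzero $u_q$ with $(t_q,b_q)=(t,b)$ form an orthonormal basis of a space $\cU_{t,b}$ spanned by at most $M$ product tensors. Let $\Gamma_q\bX\in\R^D$ be the contraction of a tensor $\bX$ with $u_q$ in the blocks other than $b_q$.

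\begin{lemma}\label{lem:normal}
There are subspaces $\cC_q\subseteq(\R^D)^{\otimes r}$, each determined by the first $q$ queries, with the following properties.
\begin{itemize}
\item[(i)] If the samples have mean $\boldsymbol\Theta$, the answers can be simulated exactly and in sequence, without knowing $\boldsymbol\Theta$, from observations with independent noise,
\begin{equation}\label{eq:obs}
Y_q\sim\mathcal N(\Gamma_q\boldsymbol\Theta,I),\qquad Y_q'\sim\mathcal N(\Pi_{\cC_q}\boldsymbol\Theta,I).
\end{equation}
\item[(ii)] For each $t$, the spaces $\cC_q$ with $t_q=t$ are mutually orthogonal and lie in a space spanned by at most $M^2$ product tensors. They are all zero if the algorithm is alternating.
\end{itemize}
\end{lemma}

From now on the \emph{transcript} is $\tau=(Y_q,Y_q')_{q\le n}$. Its first $q-1$ steps determine $t_q,b_q,u_q$ and $\cC_q$.

\subsection{The Flow}
Unless stated otherwise, $\tau$ is pure noise. Let $g=(g_{b,j})_{b\in[r],j\in[s]}$ be independent $\mathcal N(0,I_d)$ vectors, independent of $\tau$. Write $g_b=g_{b,1}$ and $z_b=g_{b,2}\otimes\cdots\otimes g_{b,s}$, with $z_b=1$ if $s=1$. We identify $\R^D$ with the $d\times d^{s-1}$ matrices. For \emph{weights} $w\in\R^n$ and $0\le q\le n$, define
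\[
F_{b,q}[w]=\sum_{p\le q,\ b_p=b}w_pY_p,\qquad h_{b,q}[w]=g_b+F_{b,q}[w]z_b,\qquad\bX_q[w]=\bigotimes_{b=1}^rh_{b,q}[w]z_b^\top .
\]
Let $v[w]$ be the tuple $g$ with each $g_b$ replaced by $h_{b,n}[w]$. The tensor product of its $k$ vectors is $\bX_n[w]$. Define $\Phi:\R^n\to\R^n$ by
\[
\Phi(w)_q=\sigma\Big\langle u_q,\ \bigotimes_{c\ne b_q}h_{c,q-1}[w]z_c^\top\Big\rangle .
\]
Since $\Phi(w)_q$ involves only $w_1,\dots,w_{q-1}$, the map $\Phi$ has exactly one fixed point $w^*$.

Let $\QQ$ be the law of $(v[w^*],\tau)$. Let $\PP$ be the law of $(v,\tau)$ when $v=(v_1,\dots,v_k)$ is standard Gaussian and $\tau$ follows \eqref{eq:obs} with $\boldsymbol\Theta=\sigma\bigotimes_iv_i$.

For fixed $\tau$, the map $g\mapsto v[w^*]$ is a composition of $n$ steps. Step $q$ adds $w_q^*Y_qz_{b_q}$ to the first vector of block $b_q$, and this increment is a function of the current values of the other vectors. Each step is thus a bijection with Jacobian determinant one. Consequently $\log(d\QQ/d\PP)$ at $(v[w^*],\tau)$ equals $\Lambda[w^*]$, where
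\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Lambda[w]={}&\frac12\sum_b\big(\|h_{b,n}\|^2-\|g_b\|^2\big)-\sigma\sum_q\big(\ip{Y_q}{\Gamma_q\bX_n}+\ip{Y_q'}{\Pi_{\cC_q}\bX_n}\big)\\
&+\frac{\sigma^2}2\sum_q\big(\|\Gamma_q\bX_n\|^2+\|\Pi_{\cC_q}\bX_n\|^2\big).
\end{aligned}
\end{equation}

\subsection{Size of a Weight Sequence}
For a random variable $X$ and a deterministic $\alpha>0$, write $X\prec\alpha$ if $\E|X|^j\le C_{j,\epsilon}(d^\epsilon\alpha)^j$ for all $j\ge1$ and $\epsilon>0$, uniformly in any free indices. Such bounds can be added, multiplied, and maximized over $d^{O(1)}$ indices. They imply $|X|\le d^\epsilon\alpha$ \emph{with overwhelming probability}, meaning probability $1-O(d^{-A})$ for every $A$.

Let $\zeta\sim\mathcal N(0,I_n)$ and $\xi\sim\mathcal N(0,I_d)$ be independent auxiliary vectors, and put $\omega=(g,\zeta,\xi)$. A random vector $\psi$ of dimension $d^{O(1)}$ is \emph{polynomial} if, for each $\tau$, it is a polynomial in $\omega$ of degree at most a constant. Let $[\psi]$ be its coefficient matrix, with a row for each coordinate and a column for each orthonormal Hermite polynomial up to that degree. Let $|\psi|_2$, $|\psi|_4$ and $|\psi|_\infty$ be the Schatten norms of $[\psi]$. They are functions of $\tau$. With $\omega'$ an independent copy of $\omega$,
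\[
|\psi|_2^2=\E_\omega\|\psi\|^2,\qquad|\psi|_4^4=\E_{\omega,\omega'}\ip{\psi(\omega)}{\psi(\omega')}^2,\qquad|\psi|_\infty^2=\sup_{\|u\|=1}\E_\omega\ip u\psi^2 .
\]
None of them increases under a projection that depends only on $\tau$. H\"older's inequality and hypercontractivity (Lemma~\ref{lem:hyper}) give, for polynomial $\psi$ and $\phi$,
\begin{equation}\label{eq:prod}
|\psi\otimes\phi|_2\le C|\psi|_2|\phi|_2,\qquad|\psi\otimes\phi|_4\le C|\psi|_4|\phi|_4,\qquad\|\psi\|\prec\alpha\iff|\psi|_2\prec\alpha .
\end{equation}

\begin{definition}\label{def:size}
A random weight sequence $w$ \emph{has size $\alpha$} if it is polynomial, does not involve $\xi$, has each $w_q$ depending on $\tau$ only through the first $q-1$ steps, and satisfies
\[
D|w|_4^2\prec\alpha^2,\qquad D|w|_2^2\prec\alpha^2\sqrt\mu .
\]
A \emph{product process} on $\cB\subseteq[r]$ is a sequence $\bP_q=\bigotimes_{c\in\cB}P_{c,q}$. Each factor is either \emph{fixed}, $P_{c,q}=g_cz_c^\top$, or \emph{moving}, $P_{c,q}=F_{c,q}[w^c]z_cz_c^\top$ for a sequence $w^c$ of size $\alpha_c$. The size of the process is the product of the $\alpha_c$ over the moving factors.
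\end{definition}

Sizes are upper bounds, and they add when weight sequences are added.

\subsection{Technical Lemmas}
The first estimate is where the product form of the queries is used.

\begin{lemma}\label{lem:rank}
Let $\bP$ be a product process of size $\alpha$. Let $\cU$ be spanned by at most $R$ product tensors, which may depend on all of $\tau$. Then
\[
|\Pi_\cU\bP_q|_4^2\prec\sqrt R\,\alpha^2,\qquad|\Pi_\cU\bP_q|_2^2\prec R\,\alpha^2 .
\]
The same holds if one fixed factor $g_cz_c^\top$ is replaced by $\xi z_c^\top$.
\end{lemma}

The second says that later moves barely disturb earlier measurements.

\begin{lemma}\label{lem:freeze}
Let $\bP$ be a product process of size $\alpha$. For each $q$, let $\Pi_q$ be an orthogonal projection determined by the first $q-1$ steps of $\tau$. Suppose that $\sum_q\Pi_q\preceq\sum_{t=1}^N\Pi_{\cU_t}$, with each $\cU_t$ as in Lemma~\ref{lem:rank}. Then
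\[
\sum_q\|\Pi_q(\bP_n-\bP_{q-1})\|^2\prec NR\,\alpha^2\,\frac{\sqrt\mu}d .
\]
\end{lemma}

\section{Proof of the Lower Bound}\label{sec:lower}

\subsection{Proof Outline}
The fixed point $w^*$ need not have bounded degree in $g$. We therefore work with the iterates $w^{(0)}=0$ and $w^{(l+1)}=\Phi(w^{(l)})$. The next three lemmas show that the iteration contracts sizes, that a bounded number of iterations approximates $w^*$, and that $\Lambda$ then has small mean.

\begin{lemma}\label{lem:contract}
If $\bP$ is a product process of size $\alpha$ on $[r]\setminus\{b\}$, then the sequence $w_q=\sigma\mathbf 1_{b_q=b}\ip{u_q}{\bP_{q-1}}$ has size $\sqrt\beta\,\alpha$. Consequently, for each fixed $l$, the sequence $w^{(l)}$ has size $\sqrt\beta$, and $w^{(l+1)}-w^{(l)}$ has size $\beta^{(l+1)/2}$.
\end{lemma}

\begin{lemma}\label{lem:approx}
For every sufficiently large constant $L$, with overwhelming probability, each of $v[w]$, $\bX_n[w]$ and $\Lambda[w]$ differs by at most $1/d$ in norm between $w=w^*$ and $w=w^{(L)}$.
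\end{lemma}

\begin{lemma}\label{lem:mean}
For every sufficiently large constant $L$, we have $\E\Lambda[w^{(L)}]=o(1)$.
\end{lemma}

\subsection{Proof Details}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Put $\bar w_q=\sigma\mathbf 1_{b_q=b}\ip{u_q}{\bP_n}$. Then
\[
\ip{\bar w(\omega)}{\bar w(\omega')}=\sigma^2\sum_t\ip{\Pi_{\cU_{t,b}}\bP_n(\omega)}{\Pi_{\cU_{t,b}}\bP_n(\omega')} .
\]
The triangle inequality, Lemma~\ref{lem:rank} and \eqref{eq:beta} give
\[
D|\bar w|_4^2\prec D\sigma^2N\sqrt M\alpha^2\le\beta\alpha^2,\qquad D|\bar w|_2^2\prec D\sigma^2NM\alpha^2=\beta\alpha^2\sqrt\mu .
\]
Lemma~\ref{lem:freeze}, with $\Pi_q=\mathbf 1_{b_q=b}u_qu_q^\top$ and $R=M$, gives $D|w-\bar w|_2^2\prec\beta\alpha^2\mu/d\le\beta\alpha^2$. Since $|\cdot|_4\le|\cdot|_2$, the first claim follows.

Expand $h_{c,q}z_c^\top=g_cz_c^\top+F_{c,q}z_cz_c^\top$. This writes $\Phi(w^{(l)})$ as a sum of boundedly many sequences of the above form. By induction their product processes have size at most $1$, so $w^{(l+1)}$ has size $\sqrt\beta$. By multilinearity, $\Phi(w^{(l)})-\Phi(w^{(l-1)})$ is a similar sum in which each product has a moving factor with weights $w^{(l)}-w^{(l-1)}$. The last claim follows by induction.
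\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $J$ be the Jacobian matrix of $\Phi$ at $w^{(L)}$. If a sequence $e$ has size $\alpha$, then $Je$ has size $\sqrt\beta\alpha$, by multilinearity and Lemma~\ref{lem:contract}. The auxiliary vector $\zeta$ has size $\sqrt{Dn}$, and $J$ does not involve $\zeta$. Hence, for each fixed $l$,
\[
\E_\omega\|J^l\|^2=|J^l\zeta|_2^2\prec\beta^ln\sqrt\mu\le Cd^{\,k+1-\delta l}.
\]
By \eqref{eq:prod}, the same bound holds for $\|J^l\|^2$. Take $l_0=\lceil(k+2)/\delta\rceil$. With overwhelming probability $\|J^{l_0}\|\le\frac12$, and
\[
\|(I-J)^{-1}\|_{\mathrm{op}}\le2\sum_{l<l_0}\|J^l\|\le d^{k+1}.
\]
With overwhelming probability we also have $\|w^{(L)}\|\le1$, and all coordinates of $g$ and $\tau$ lie in $[-d,d]$. In that case the first two derivatives in $w$ of $\Phi$, $v$, $\bX_n$ and $\Lambda$ are bounded by $d^{C_0}$ on the ball $\|w\|\le2$. Here $C_0$ depends on $k$ but not on $L$.

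Consider the map
\[
\Psi(e)=e+(I-J)^{-1}\big(\Phi(w^{(L)}+e)-w^{(L)}-e\big)
\]
on the ball of radius $\varrho=d^{-C_0-k-2}$. Its derivative is $(I-J)^{-1}(\Phi'(w^{(L)}+e)-J)$, which has operator norm at most $1/d$. By Lemma~\ref{lem:contract}, for large $L$ we have $\|\Psi(0)\|\le d^{k+1}\|w^{(L+1)}-w^{(L)}\|\le\varrho/2$ with overwhelming probability. So $\Psi$ has a fixed point $e$ in the ball. Then $w^{(L)}+e$ is a fixed point of $\Phi$ and must equal $w^*$. The derivative bounds finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Write $w=w^{(L)}$ and $\widetilde w=\Phi(w)$, and abbreviate $b=b_q$ in terms indexed by $q$. Step $q$ changes only one factor of $\bX_q$, and changes it linearly in $Y_q$. Thus $\bX_q$ is a martingale for the filtration generated by $g$ and the first $q$ steps of $\tau$. Also
\[
\sigma\Gamma_q\bX_{q-1}=\widetilde w_qh_{b,q-1}z_b^\top,\qquad\sigma\Gamma_q\bX_q=\widetilde w_q(h_{b,q-1}+w_qY_qz_b)z_b^\top .
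\]
The martingale property now gives
\begin{align*}
\E\sum_c\big(\|h_{c,n}\|^2-\|g_c\|^2\big)&=d\,\E\sum_qw_q^2\|z_b\|^2,\\
\sigma\E\ip{Y_q}{\Gamma_q\bX_n}=\sigma\E\ip{Y_q}{\Gamma_q\bX_q}&=d\,\E\,w_q\widetilde w_q\|z_b\|^2,\\
\sigma^2\E\|\Gamma_q\bX_n\|^2&=\E\,\widetilde w_q^2\|h_{b,q-1}\|^2\|z_b\|^2+\sigma^2\E\|\Gamma_q(\bX_n-\bX_{q-1})\|^2 .
\end{align*}
Moreover $\E\ip{Y_q'}{\Pi_{\cC_q}\bX_n}=0$, because $\Pi_{\cC_q}\bX_q$ is independent of $Y_q'$. Substituting in \eqref{eq:Lambda}, we get $2\E\Lambda[w]=\E(A_1+A_2+A_3+A_4)$, where
\begin{align*}
A_1&=d\sum_q\|z_b\|^2(w_q-\widetilde w_q)^2,&A_2&=\sum_q\|z_b\|^2\widetilde w_q^2\big(\|h_{b,q-1}\|^2-d\big),\\
A_3&=\sigma^2\sum_q\|\Gamma_q(\bX_n-\bX_{q-1})\|^2,&A_4&=\sigma^2\sum_q\|\Pi_{\cC_q}\bX_n\|^2 .
\end{align*}

Since $\|z_b\|^2\prec d^{s-1}$, Lemma~\ref{lem:contract} gives $A_1\prec\beta^{L+1}\sqrt\mu$. This is at most $\beta$ for large $L$.

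By Lemma~\ref{lem:mart}, both $\|F_{c,q}z_c\|^2$ and $\ip{g_c}{F_{c,q}z_c}^2$ are $\prec\beta\sqrt\mu$. Indeed, their variance sums are at most $d\|z_c\|^2\|w\|^2$ and $\|g_c\|^2\|z_c\|^2\|w\|^2$. Hence $\|h_{c,q}\|^2-d\prec\sqrt d$, and $A_2\prec(\beta\sqrt\mu/d)\sqrt d\le\beta$.

The process $\bX_q-\bX_0$ is a sum of $2^r-1$ product processes of size at most $\sqrt\beta$. For each block $c$, apply Lemma~\ref{lem:freeze} with $\Pi_q$ the projection onto $\R^D\otimes u_q$ when $b_q=c$, and $\Pi_q=0$ otherwise. Here $\cU_t=\R^D\otimes\cU_{t,c}$ and $R=DM$. We obtain $A_3\prec\sigma^2NDM\beta\sqrt\mu/d\le\beta^2$.

Finally, $A_4=0$ for an alternating algorithm. Otherwise Lemma~\ref{lem:normal}(ii), Lemma~\ref{lem:rank} and \eqref{eq:core} give $A_4\prec\sigma^2NM^2\le d^{-\delta}$. All four terms are thus $\prec d^{-\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Gaussian signal.} Fix a large $L$, let $G$ be the event of Lemma~\ref{lem:approx}, and write $\Lambda=\Lambda[w^*]$. The variable $\Lambda[w^{(L)}]$ is bounded by a fixed polynomial in $d$, $\|g\|$ and $\|\tau\|$, so its second moment is $d^{O(1)}$. Its integral over $G^c$ is therefore $o(1)$, and Lemma~\ref{lem:mean} gives $\E[\Lambda\mathbf 1_G]=o(1)$. Since $\E e^{-\Lambda}=1$,
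\[
\E\big[(e^{-\Lambda}-1+\Lambda)\mathbf 1_G\big]\le\Pr(G^c)+\E[\Lambda\mathbf 1_G]=o(1).
\]
The function $e^{-x}-1+x$ is nonnegative, and is bounded away from zero outside any neighborhood of $0$. So $\Lambda\to0$ in probability, and $\mathrm{TV}(\PP,\QQ)=\E(1-e^{-\Lambda})_+\to0$.

\emph{Unit signal.} Define $\PP^\circ$ like $\PP$, but with $\boldsymbol\Theta$ multiplied by $\rho=\prod_i(\sqrt d/\|v_i\|)$. This is the model of the theorem, with $v_i^*=v_i/\|v_i\|$. For $\bX=\bigotimes_iv_i$, put
\[
\mathcal I=\sigma^2\sum_q\big(\|\Gamma_q\bX\|^2+\|\Pi_{\cC_q}\bX\|^2\big).
\]
At $v=v[w^{(L)}]$, Lemma~\ref{lem:rank} gives $\mathcal I\prec\beta\sqrt\mu+d^{-\delta}$. By Lemma~\ref{lem:approx} and $\sigma^2n\le1$, we have $\mathcal I\le\sqrt d$ with probability $1-o(1)$ under $\QQ$, and hence under $\PP$.

Under $\PP$, we can write $\log(d\PP^\circ/d\PP)=H-V/2$, where $H$ is the final value of a martingale with predictable variance $V=(\rho-1)^2\mathcal I$. As $d(\rho-1)^2$ is bounded in probability, $V\to0$ in probability. Stopping the martingale before its variance exceeds a small constant, and applying Chebyshev's inequality, shows that $H\to0$ in probability. Thus $\mathrm{TV}(\PP^\circ,\PP)\to0$, and so $\mathrm{TV}(\PP^\circ,\QQ)\to0$. Under $\QQ$ the transcript is pure noise, so Lemma~\ref{lem:normal}(i) gives the first claim.

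\emph{Recovery.} Let $\widehat v$ be a unit vector determined by $\tau$. Then $\ip{\widehat v}{g_{b,j}}\prec1$ by independence. Apply Lemma~\ref{lem:rank} on the single block $b$, with $\cU=\widehat v\otimes\R^{d^{s-1}}$. It gives $\ip{\widehat v}{F_{b,n}[w^{(L)}]z_b}^2\|z_b\|^2\prec d^{s-1}$, and $\|z_b\|^2\ge d^{s-1}/2$ with high probability. By Lemma~\ref{lem:approx}, $\max_i|\ip{\widehat v_i}{v_i}|\le d^{\epsilon/2}$ with probability $1-o(1)$ under $\QQ$, and hence under $\PP^\circ$. Dividing by $\|v_i\|$, which is at least $\sqrt d/2$ with high probability, proves the second claim.
\end{proof}

\section{Proof of the Upper Bound}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\theta_j=\ip{\ba_j}{x_3^*\otimes\cdots\otimes x_r^*}$. Then
\[
\|\theta\|^2=\prod_{c\ge3}\sum_G\big\|x_c^*|_G\big\|^2B_G ,
\]
where $G$ runs over the groups of block $c$. The $B_G$ are independent, and each is distributed as the square of one coordinate of a uniform unit vector in $\R^{|G|}$. We have $\E B_G^{-1/4}\le C(D/M_c)^{1/4}$. Jensen's inequality gives $\E\|\theta\|^{-1/2}\le C(D^{r-2}/M)^{1/4}$. So, with probability $1-o(1)$, we have $\|\theta\|^2\ge M/(D^{r-2}\log d)$ and hence
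\[
\kappa^2:=\lambda^2N_0\|\theta\|^2\ge4D\sqrt M\log^5d .
\]

Put $y=(y_j)_j$ and $y^*=(\theta_jx_2^*/\|\theta\|)_j$. The $\ba_j$ are orthonormal and the batches are fresh. Therefore, in each iteration,
\[
y\ \propto\ \kappa\ip x{x_1^*}y^*+\gamma,\qquad x^+\ \propto\ \kappa\ip{y/\|y\|}{y^*}x_1^*+\gamma',
\]
with fresh standard Gaussian vectors $\gamma\in\R^{DM'}$ and $\gamma'\in\R^D$.

For a standard Gaussian scalar $\gamma_0$, we have $\Pr(|a+\gamma_0|<\eta|a|)\le C\eta$ for all real $a$ and $0<\eta\le\frac12$. Take $\eta=\log^{-2}d$. With probability $1-o(1)$, in all $O(\log d)$ iterations, the noise leaves each signal coordinate at least $\eta$ times as large in absolute value, and $\|\gamma\|^2\le2DM$ and $\|\gamma'\|^2\le2D$.

Let $R(x)$ and $R(y)$ be the squared cotangents of the angles to $x_1^*$ and $y^*$. Since $\cos^2\ge\frac12\min\{1,\cot^2\}$,
\[
R(y)\ge\frac{\eta^2\kappa^2}{4DM}\min\{1,R(x)\},\qquad R(x^+)\ge\frac{\eta^2\kappa^2}{4D}\min\{1,R(y)\}.
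\]
Hence $R(x^+)\ge\min\{\log d,\,R(x)\log^2d\}$. Initially $R(x)\ge D^{-2}$ with probability $1-o(1)$, so at the end $R(x)\ge\log d$. Thus $x$ is within $o(1)$ of $\pm x_1^*$. Each mode unfolding of $x$ is then within $o(1)$ of a rank-one matrix of norm one, and its top left singular vector is within $o(1)$ of the corresponding $\pm v_i^*$.

The $r$ runs use $O(N_0\log d)$ samples. This is the stated bound, because $\lambda^2\lesssim d^{k/2}\le d^{k-s}/\sqrt M$.
\end{proof}

\section{Proof of Technical Lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Query $q$ is equivalent to the projection of sample $t_q$ onto $\R^D\otimes\ba_q$. Let $\cV$ be the sum of these spaces over the earlier queries to that sample. After query $q$ it becomes $\cV^+=\cV+\R^D\otimes u_q$.

Let $\cA\subseteq\R^D$ be spanned by the block-$b_q$ factors of the earlier queries to that sample whose block is not $b_q$. The space $\cA^\perp\otimes u_q$ is orthogonal to $\cV$. For earlier queries with block $b_q$ this holds by the choice of $u_q$, and for the others by the choice of $\cA$. Hence we have an orthogonal decomposition
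\[
\cV^+=\cV\oplus(\cA^\perp\otimes u_q)\oplus\cC_q,\qquad\cC_q:=(I-\Pi_\cV)(\cA\otimes u_q).
\]
By induction on $q$, given the earlier answers, the noise tensors remain independent standard Gaussians on the orthogonal complements of the spaces already observed. So the projections of the sample onto the two new summands have the same conditional law as $(\Pi_{\cA^\perp}Y_q)\otimes u_q$ and $\Pi_{\cC_q}Y_q'$. This proves (i).

The decomposition also shows that the $\cC_q$ of one sample are mutually orthogonal. For an alternating algorithm $\cA=0$, so $\cC_q=0$. In general, fix a sample, and let $\overline\cA_c$ be spanned by the block-$c$ factors of all queries to it. Then $\dim\overline\cA_c\le M$. The projection $\overline\Pi=\bigotimes_c\Pi_{\overline\cA_c}$ maps the space $\R^D\otimes\ba_p$ of each such query onto its subspace $\overline\cA_{b_p}\otimes\ba_p$. It therefore preserves $\cV$ and commutes with $\Pi_\cV$. It fixes $\cA\otimes u_q$ pointwise, so it also fixes $\cC_q$. Thus
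\[
\cC_q\subseteq\overline\Pi\,\cV^+\subseteq\sum_{p:\,t_p=t_q}\overline\cA_{b_p}\otimes\ba_p ,
\]
and the last space is spanned by at most $M^2$ product tensors.
\end{proof}

To prove Lemma~\ref{lem:rank}, we split each moving factor as $F_{c,q}+F_{c,q}Z_c$, where $Z_c=z_cz_c^\top-I$. The two parts are bounded in different norms. The second part vanishes when $s=1$.

\begin{lemma}\label{lem:F}
If $w$ has size $\alpha$, then $|F_{c,q}[w]|_4\prec\alpha$.
\end{lemma}

\begin{proof}
Write $F_q=F_{c,q}[w]$, and let $w'$ and $F_q'$ be the values at $\omega'$. Since $D\|w\|^2\prec\alpha^2\sqrt\mu$, Lemma~\ref{lem:mart} gives $\|F_q\|^2\prec\alpha^2\sqrt\mu$. With sums over $p\le q$ such that $b_p=c$,
\[
\ip{F_q}{F_q'}=D\sum_pw_pw_p'+\sum_pw_pw_p'\big(\|Y_p\|^2-D\big)+\sum_p\ip{Y_p}{w_pF_{p-1}'+w_p'F_{p-1}} .
\]
The first term has $L^2(\omega,\omega')$ norm at most $D|w|_4^2\prec\alpha^2$. The second is a martingale whose square function is at most $\|w\|\|w'\|\max_p\big|\|Y_p\|^2-D\big|$. By Burkholder's inequality it is $\prec\alpha^2\sqrt{\mu/D}$. The third has variance sum $\prec\alpha^4\mu/D$, so Lemma~\ref{lem:mart} gives it the same bound. As $\mu\le D$, the $L^2(\omega,\omega')$ norm of the whole expression is $\prec\alpha^2$.
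\end{proof}

\begin{lemma}\label{lem:Z}
Let $\cB\subseteq[r]$, and let $w^c$ have size $\alpha_c$ for $c\in\cB$. Let $\phi$ be a polynomial vector that involves neither $\tau$ nor the Gaussian vectors in $z_c$ for $c\in\cB$. Then
\[
\psi_q:=\phi\otimes\bigotimes_{c\in\cB}F_{c,q}[w^c]Z_c\qquad\text{satisfies}\qquad|\psi_q|_\infty\prec\alpha:=|\phi|_\infty\prod_{c\in\cB}\alpha_c .
\]
\end{lemma}

\begin{proof}
We use induction on $|\cB|$. The cases $\cB=\emptyset$ and $s=1$ are trivial, so let $s\ge2$.

We have $|z_c|_\infty=1$. Also $z_cz_c^\top=\bigotimes_{j=2}^s(I+G_j)$, with independent factors $G_j=g_{c,j}g_{c,j}^\top-I$. Viewed as vectors, these satisfy $|G_j|_\infty^2=2$ and $|I|_\infty^2=d$. The norm $|\cdot|_\infty$ is multiplicative over independent factors, and every term of $Z_c$ contains some $G_j$. Hence $|Z_c|_\infty^2\le Cd^{s-2}$.

Let $\psi_p^{-c}$ be $\psi_p$ without its factor in block $c$. Apply the induction hypothesis with $\phi$, with $\phi\otimes z_c$, and with $\phi\otimes Z_c$:
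\begin{equation}\label{eq:ind}
|\psi_p^{-c}|_\infty^2+|z_c\otimes\psi_p^{-c}|_\infty^2\prec\alpha^2/\alpha_c^2,\qquad|Z_c\otimes\psi_p^{-c}|_\infty^2\prec d^{s-2}\alpha^2/\alpha_c^2 .
\end{equation}
Writing $c=b_p$, we have
\[
[\psi_q]=\sum_{p\le q,\ b_p\in\cB}\ \sum_{i,j}(Y_p)_{ij}A_{pij},\qquad A_{pij}=\big[w_p^c\,(e_ie_j^\top Z_c)\otimes\psi_{p-1}^{-c}\big].
\]
The matrices $A_{pij}$ are determined by the first $p-1$ steps of $\tau$. We bound the two variances in Lemma~\ref{lem:mart}.

Let $u$ be a unit vector indexed by the rows. Let $B_p$ be the $d\times d^{s-1}$ matrix obtained by contracting $u$ with $\psi_{p-1}^{-c}$. Summing over its entries, and over its rows, gives respectively
\[
|B_p|_2\le|\psi_{p-1}^{-c}|_\infty,\qquad|B_pz_c|_2\le|z_c\otimes\psi_{p-1}^{-c}|_\infty .
\]
Since $B_pZ_c=(B_pz_c)z_c^\top-B_p$, \eqref{eq:prod} yields
\[
\sum_{i,j}\|A_{pij}^\top u\|^2=\E_\omega(w_p^c)^2\|B_pZ_c\|^2\le C|w_p^c|_2^2\big(d^{s-1}|z_c\otimes\psi_{p-1}^{-c}|_\infty^2+|\psi_{p-1}^{-c}|_\infty^2\big).
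\]

A unit vector indexed by the columns is a polynomial $f$ of bounded degree with $\E_\omega f^2=1$. Any polynomial vector $\chi$ and square-integrable scalar $f_0$ satisfy $\|\E_\omega f_0\chi\|^2\le|\chi|_\infty^2\E_\omega f_0^2$. Taking $f_0=fw_p^c$ and using \eqref{eq:prod},
\[
\sum_{i,j}\|A_{pij}f\|^2=d\,\big\|\E_\omega\,fw_p^c\,Z_c\otimes\psi_{p-1}^{-c}\big\|^2\le Cd\,|w_p^c|_2^2\,|Z_c\otimes\psi_{p-1}^{-c}|_\infty^2 .
\]

The right-hand sides do not depend on $u$ or $f$. Sum over $p$, and use \eqref{eq:ind} together with $\sum_p|w_p^c|_2^2\prec\alpha_c^2\sqrt\mu/D$. Both variances are $\prec\alpha^2\sqrt\mu/d\le\alpha^2$, and Lemma~\ref{lem:mart} completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Split every moving factor as above and expand. Each of the boundedly many terms has the form $\psi\otimes\bigotimes_{c\in\cB_1}F_{c,q}$, where $\psi$ collects the fixed factors and the factors $F_{c,q}Z_c$. The product $\phi$ of the fixed factors satisfies $\E\phi\phi^\top=I$, also when one $g_c$ is replaced by $\xi$. Lemma~\ref{lem:Z} therefore gives $|\psi|_\infty\prec\alpha/\prod_{c\in\cB_1}\alpha_c$.

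Delete the factors in the blocks of $\cB_1$ from each product tensor spanning $\cU$, and let $\cU'$ be the span of the results. Then $\dim\cU'\le R$ and $\cU\subseteq\cU'\otimes(\R^D)^{\otimes\cB_1}$. So $\Pi_\cU=\Pi_\cU(\Pi_{\cU'}\otimes I)$. By \eqref{eq:prod} and Lemma~\ref{lem:F},
\[
\Big|\Pi_\cU\Big(\psi\otimes\bigotimes_{c\in\cB_1}F_{c,q}\Big)\Big|_4\le C\,|\Pi_{\cU'}\psi|_4\prod_{c\in\cB_1}|F_{c,q}|_4\le CR^{1/4}|\psi|_\infty\prod_{c\in\cB_1}|F_{c,q}|_4\prec R^{1/4}\alpha .
\]
This proves the first bound. The matrix $[\Pi_\cU\bP_q]$ has rank at most $R$, so $|\Pi_\cU\bP_q|_2^2\le\sqrt R\,|\Pi_\cU\bP_q|_4^2$. This proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
The vector $(\Pi_q(\bP_n-\bP_{q-1}))_{q\le n}$ is the sum over $p$ of the increments $(\mathbf 1_{q\le p}\Pi_q(\bP_p-\bP_{p-1}))_{q\le n}$. Increment $p$ vanishes unless $c=b_p$ carries a moving factor. In that case
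\[
\bP_p-\bP_{p-1}=w_p^c\,(Y_pz_c)z_c^\top\otimes\bP_{p-1}^{-c},
\]
where $\bP^{-c}$ omits block $c$. So the increment is linear in $Y_p$, with coefficients determined by $\omega$ and the first $p-1$ steps.

Given these, $Y_pz_c$ has the law of $\|z_c\|$ times a standard Gaussian vector. The variance sum $V$ therefore satisfies
\[
V\le\sum_p(w_p^c)^2\|z_c\|^2\sum_t\E_\xi\big\|\Pi_{\cU_t}\big(\xi z_c^\top\otimes\bP_{p-1}^{-c}\big)\big\|^2 .
\]
Apply \eqref{eq:prod} to each term, and then Lemma~\ref{lem:rank}. With $c$ running over the moving factors,
\[
\E_\omega V\le C\sum_cd^{s-1}|w^c|_2^2\,\max_p\sum_t\big|\Pi_{\cU_t}\big(\xi z_c^\top\otimes\bP_{p-1}^{-c}\big)\big|_2^2\prec\frac{\sqrt\mu}d\,NR\,\alpha^2 .
\]
Since $V$ is the squared norm of a polynomial vector, it obeys the same bound by \eqref{eq:prod}. Lemma~\ref{lem:mart} finishes the proof.
\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}

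\begin{lemma}[Hypercontractivity, {\cite[Chapter~5]{Jan}}]\label{lem:hyper}
If $\psi$ is a vector-valued polynomial of degree at most $\Delta$ in independent standard Gaussians, then $(\E\|\psi\|^j)^{1/j}\le C_{j,\Delta}(\E\|\psi\|^2)^{1/2}$ for all $j\ge2$. The constant does not depend on any dimension.
\end{lemma}

\begin{lemma}[Gaussian Martingales]\label{lem:mart}
Let $X=\sum_j\gamma_jA_j$ be a finite sum adapted to a filtration. Suppose that each $\gamma_j$ is standard Gaussian given the past, and that each $A_j$ is a predictable matrix with $d^{O(1)}$ rows and columns. If
\[
V:=\max\Big\{\Big\|\sum_jA_jA_j^\top\Big\|_{\mathrm{op}},\ \Big\|\sum_jA_j^\top A_j\Big\|_{\mathrm{op}}\Big\}\prec\alpha^2,
\]
then $\|X\|_{\mathrm{op}}\prec\alpha$. When the $A_j$ are vectors, $V$ is the variance sum $\sum_j\|A_j\|^2$.
\end{lemma}

\begin{proof}
For a symmetric matrix $A$, we have $\log\E e^{\theta\gamma A}=\theta^2A^2/2$. Tropp's master tail bound \cite[Theorem~2.3]{Tro}, applied to the symmetric dilations of the $A_j$, gives
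\[
\Pr(\|X\|_{\mathrm{op}}\ge t,\ V\le\nu)\le(\text{rows}+\text{columns})\,e^{-t^2/(2\nu)} .
\]
Hence $\Pr(\|X\|_{\mathrm{op}}\ge x\alpha)\le\Pr(V>x\alpha^2)+d^{O(1)}e^{-x/2}$. Integrating over $x\ge d^\epsilon$ gives the claim.
\end{proof}

\end{document}
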